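# The Limits of Q-Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

AIQI (Kim and Lee, 2026) is asymptotically $\varepsilon$-optimal in general reinforcement learning whenever its hypothesis class contains the distribution of its own returns. We determine what any agent can obtain from this grain of truth condition alone. For a fixed discount factor $\gamma$ and a fixed number of actions, the minimax expected number of $\varepsilon$-suboptimal steps with $K\ge2$ hypotheses is

$$
\ln K\cdot\exp\left((1+o(1))\,\frac{\ln^2(1/\varepsilon)}{2\ln(1/\gamma)}\right)\qquad(\varepsilon\to0).
$$

The lower bound applies to every policy, and is superpolynomial already for one fixed pair of hypotheses. The upper bound is attained by replacing AIQI's $\varepsilon$-greedy rule with inverse gap weighting. For AIQI itself, with returns discretized at least as finely as in the original analysis, the best exponent is twice as large. We also show that the condition cannot guarantee exact asymptotic optimality. Under general discounting, it can guarantee every positive tolerance if and only if the effective horizon is bounded.

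## 1 Introduction

In general reinforcement learning, an agent is usually given a class of environments that contains the true one. This knowledge supports strong guarantees. With a countable class and geometric discounting, the agent's value can converge almost surely to the optimal value (Cohen et al., 2019). With a finite class, the number of $\varepsilon$-suboptimal steps can be kept polynomial in $1/\varepsilon$, the horizon and the class size, with high probability (Lattimore et al., 2013).

Kim and Lee (2026) showed that an environment class is unnecessary for asymptotic $\varepsilon$-optimality. Their agent, AIQI, only needs a class containing the conditional distribution of its own returns. Their guarantee has three limitations: the tolerance $\varepsilon$ is positive, no rate is given, and the discount must decay at least geometrically. AIQI explores $\varepsilon$-greedily, and the authors suggest studying better exploration strategies. One might hope that such a strategy would recover the model-based guarantees.

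We show that no strategy does, and we identify the improvement that is possible. The table concerns two hypotheses, with $\gamma$ and the number of actions fixed. We write $\ell=\ln(1/\varepsilon)$ and $\lambda=\ln(1/\gamma)$.

| Hypotheses | Agent | Worst-case number of $\varepsilon$-suboptimal steps |
|---|---|---|
| Environments | MERL (Lattimore et al., 2013) | $\tilde O(\varepsilon^{-2})$ with high probability |
| Own returns | Best possible (Theorem 4.10) | $\exp\big((\ell-\ln\ell)^2/(2\lambda)+O(\ell)\big)$ in expectation |
| Own returns | Best-tuned AIQI with discretization $M\ge1/(1-\gamma)$ (Theorem 5.1) | $\exp\big(\ell^2/\lambda+O(\ell)\big)$ in expectation |

The last two rows are matching upper and lower bounds, and the lower bounds also hold with constant probability. When a grain of truth for the agent's own returns is the only assumption, we further show that the tolerance cannot be zero (Theorem 4.2). Arbitrarily small tolerances are achievable exactly when the effective horizon is bounded (Theorem C.1).

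All our lower bounds rest on one observation. An environment can create an opportunity without changing the distribution of the agent's own future rewards. The agent therefore never learns when it may stop exploring, and exploration that continues forever must be cheap at every step.

## 2 Background

### 2.1 General Reinforcement Learning

We follow the setting of Kim and Lee (2026). The actions are $\mathcal A=\{0,\dots,A-1\}$ with $A\ge2$. The observation set $\mathcal O$ and reward set $\mathcal R\subseteq[0,1]$ are finite. A history is $h_{<t}=a_1e_1\dots a_{t-1}e_{t-1}$, where $e_s=(o_s,r_s)$.

A policy $\pi(a\mid h)$ and an environment $\nu(e\mid ha)$ are probability kernels defined at every history, and $\nu^\pi$ is their joint law. Conditioning on $h$ or $ha$ means running the kernels from that point, so it is defined even at histories of probability zero.

Except in Appendix C, we fix $\gamma\in(0,1)$ and use the return $R_t=(1-\gamma)\sum_{k\ge0}\gamma^kr_{t+k}$. The functions $V^\pi,Q^\pi,V^*,Q^*$ are the usual values of this return in $\nu$. The *optimality gap* is

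$$
\delta(h):=V^*(h)-V^\pi(h)\in[0,1].
$$

**Definition 2.1 (Mistakes; cf. Kakade, 2003).** The number of $\varepsilon$-mistakes is $\mathrm{Mis}_\varepsilon:=\#\{t:\delta(h_{<t})>\varepsilon\}$.

A policy is *strong asymptotically $\varepsilon$-optimal* in $\nu$ if $\limsup_t\delta(h_{<t})\le\varepsilon$ almost surely. This holds whenever $\mathbb E\,\mathrm{Mis}_\varepsilon<\infty$. A policy is *asymptotically optimal in mean* if $\mathbb E\,\delta(h_{<t})\to0$, which follows from the strong property with $\varepsilon=0$.

We use two standard facts. The first is the performance difference identity (Kakade and Langford, 2002). For any policy $\sigma$,

$$
V^\sigma(h_{<t})-V^\pi(h_{<t})=\sum_{l\ge0}\gamma^l\,\mathbb E^\sigma\big[Q^\pi(h_{<t+l},a_{t+l})-V^\pi(h_{<t+l})\,\big|\,h_{<t}\big].\tag{1}
$$

The second is Lévy's conditional Borel–Cantelli lemma. If events $B_n$ are adapted to a filtration $(\mathcal F_n)$, then almost surely infinitely many occur if and only if $\sum_n\mathbb P(B_n\mid\mathcal F_{n-1})=\infty$.

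Constants in $O(\cdot)$ depend only on $\gamma$ and $A$.

### 2.2 AIQI

Fix a horizon $H$, a discretization level $M$ and a period $N\ge H$. Let $R_{t,H}$ be the first $H$ terms of $R_t$, and let $z_t=\lfloor MR_{t,H}\rfloor/M$. A *return-predictor* $\phi$ assigns a distribution of $z_t$ to each $h_{<t}a$. Given a countable class with a positive prior $\omega$, the mixture is

$$
\psi(z\mid h_{<t}a)=\sum_\phi\omega_t(\phi)\,\phi(z\mid h_{<t}a),\qquad
\omega_t(\phi)\propto\omega(\phi)\prod_{s<t,\ s\equiv t\ (\mathrm{mod}\ N)}\phi(z_s\mid h_{<s}a_s).
$$

We use the prior if all likelihoods vanish. Since $N\ge H$, every $z_s$ in the product is determined by $h_{<t}$, so we can omit the augmented histories of Kim and Lee. We also use one prior for all phases $t\bmod N$, for brevity.

Let $\hat Q(h,a)$ be the mean of $\psi(\cdot\mid ha)$. AIQI takes a uniformly random action with probability $\tau>0$, and otherwise maximizes $\hat Q(h,\cdot)$.

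The class has a *grain of truth* for $(\pi,\nu)$ if it contains $\phi^*(\cdot\mid ha)=\nu^\pi(z_t\in\cdot\mid ha)$. We call $w=\omega(\phi^*)$ its weight. The mean $\bar Q(h,a)$ of $\phi^*(\cdot\mid ha)$ satisfies

$$
|\bar Q-Q^\pi|\le1/M+\gamma^H.\tag{2}
$$

Our lower bounds give the agent more informative hypotheses, so that truncation and discretization play no part in them.

**Definition 2.2 (Full predictor).** A *full predictor* $\Phi$ assigns to each $h_{<t}a$ a law of the entire sequence $r_tr_{t+1}\dots$. A class $\mathcal P$ of full predictors has a grain of truth for $(\pi,\nu)$ if some $\Phi\in\mathcal P$ satisfies $\Phi(\cdot\mid h_{<t}a)=\nu^\pi(r_{t:\infty}\in\cdot\mid h_{<t}a)$ for all $h_{<t}a$.

A full predictor induces a return-predictor for every $H$ and $M$. A grain of truth in this sense therefore gives a grain of truth in the sense of Kim and Lee, for all parameters and for every class containing the induced predictors.

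**Definition 2.3 (Minimax sample complexity of Q-induction).**

$$
\mathcal S(\varepsilon,K):=\sup_{|\mathcal P|\le K}\ \inf_\pi\ \sup_\nu\ \mathbb E^\pi_\nu\,\mathrm{Mis}_\varepsilon .
$$

The outer supremum is over finite percept alphabets and classes of full predictors. The inner one is over all $\nu$ such that $\mathcal P$ has a grain of truth for $(\pi,\nu)$, with $\sup\emptyset=0$.

The policy may depend arbitrarily on $\mathcal P$ and $\varepsilon$. It sees every observation, and it need not be Bayesian or computable.

## 3 Balanced Environments

We first fix a class of predictors. We then show that, for any policy, many different environments are consistent with this class.

Let $\mathcal R=\{0,1\}$ and $\mathcal O=\{+,-,\mathsf{toll},\mathsf{door}\}$. The *context* at time $t$ is $o_{t-1}$, and the context at time 1 is $+$.

Fix $d\ge1$ and divide the times $2,3,\dots$ into consecutive *episodes*. Each episode has a *depth* $L\ge1$ and an *index* $j\in\{1,\dots,d\}$. Its $L+1$ steps are numbered downward, from $L$ to $0$. We fix a schedule in which every pair $(L,j)$ occurs infinitely often.

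For a secret $b\in\{0,1\}^d$, define the mean reward at step $i$ of such an episode by

$$
f_b(h,a)=\begin{cases}
1&\text{in context }+,\\
0&\text{in context }-,\\
\tfrac12-c_i\,\mathbf 1[a\ne0]&\text{in context }\mathsf{toll},\\
\mathbf 1[a=b_j]&\text{in context }\mathsf{door},
\end{cases}
\qquad c_i:=\frac{\gamma^i}{16L}.
$$

**Definition 3.1 (The class $\mathcal P_d$).** The predictor $\Phi_b(\cdot\mid h_{<t}a)$ makes $r_t$ Bernoulli with mean $f_b(h_{<t},a)$, and makes all later rewards independent fair bits, independent of $r_t$. Let $\mathcal P_d=\{\Phi_b:b\in\{0,1\}^d\}$.

This class depends on neither the policy nor $\varepsilon$. Its members disagree only at doors, and all of them say that the current action has no effect on the law of later rewards. For computable $\gamma$ and a computable schedule they are computable, so the return-predictors they induce belong to the usual universal classes.

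Now fix a policy $\pi$, and let $\bar f_b(h)=\sum_a\pi(a\mid h)f_b(h,a)$.

**Definition 3.2 (Balanced environment).** An environment is *$(\pi,b)$-balanced* if it responds to each $ha$ as follows. It draws a reward $r$ with mean $f_b(h,a)$. It then draws the observation by one of three moves, chosen as a function of $ha$.

- **Idle.** Show $+$ or $-$, each with probability $1/2$.
- **Offer a toll.** Let $u=\bar f_b(ha(\mathsf{toll},r))$. Show $\mathsf{toll}$ with probability $1/(2-2u)$, and show $+$ otherwise.
- **Offer a door.** Let $u=\bar f_b(ha(\mathsf{door},r))$. Show $\mathsf{door}$, $+$ and $-$ with probabilities $1/2$, $(1-u)/2$ and $u/2$.

For a toll at step $i$ we have $u\in[\frac12-c_i,\frac12]$. An offered toll is thus shown with probability between $1-1/(8L)$ and $1$.

**Lemma 3.3 (Balance gives a grain of truth).** If $\nu$ is $(\pi,b)$-balanced, then $\Phi_b$ is the true full predictor of $(\pi,\nu)$. In particular,

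$$
Q^\pi(h,a)-V^\pi(h)=(1-\gamma)\big(f_b(h,a)-\bar f_b(h)\big).\tag{3}
$$

The true predictor does not depend on when offers are made. We use this freedom to put doors behind a combination lock. Let the *key* $k(h)$ be the smallest action minimizing $\pi(\cdot\mid h)$.

Fix a depth $L$. A *start* is a history with context $\mathsf{toll}$ at the first step of a depth-$L$ episode. A *path* from a start $h$ is a sequence $y=(h_L,\dots,h_1)$ in which $h_L=h$ and, for $i\ge2$, $h_{i-1}=h_i\,k(h_i)\,(\mathsf{toll},r)$ for some reward $r$. The agent *completes* $y$ if it reaches $h_1$ and plays $k(h_1)$.

**Definition 3.4 (Lock).** Given a set $D$ of paths, $\nu_{b,D}$ is the $(\pi,b)$-balanced environment that generates the contexts of each depth-$L$ episode as follows.

- For step $L$, it offers a toll.
- For step $i$ with $1\le i<L$, it offers a toll if every earlier step of the episode had context $\mathsf{toll}$ and the key was played there.
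- For step $0$, it offers a door if the agent has just completed a path in $D$.

In all other cases, including episodes of other depths, it idles.

Since $\pi$ is fixed beforehand, $\nu_{b,D}$ is an ordinary environment. Its kernel is held fixed when $V^*$ is computed.

Let $q(y)$ be the probability that the environment produces the percepts of $y$ from its start when the keys are played. Let $W(y)=\prod_{i=1}^L\pi(k(h_i)\mid h_i)$. Neither quantity depends on $b$ or $D$. From the start, $\pi$ completes $y$ with probability $q(y)W(y)$. A union bound over the toll offers gives

$$
\tfrac78\le\sum_{y\text{ from }h}q(y)\le1.\tag{4}
$$

We write $q_D(h)$ for the same sum restricted to $y\in D$.

## 4 Results

This section proves three statements.

- No policy obtains exact asymptotic optimality from the grain of truth condition (Theorem 4.2).
- For every policy, some environment satisfying the condition forces quasi-polynomially many $\varepsilon$-mistakes (Theorem 4.4).
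- Inverse gap weighting matches this bound up to a factor polynomial in $1/\varepsilon$, for fixed $\gamma$ and $A$ (Theorems 4.9 and 4.10).

All lemmas are proved in Appendix B. Throughout, we write

$$
\rho_L:=(1-\gamma)\gamma^L/16.
$$

### 4.1 Optimality Gaps in a Lock

An agent can lose value in a lock by paying tolls too readily, or by passing up a valuable door.

**Lemma 4.1 (Gaps in a lock).** The following hold in $\nu_{b,D}$.

(a) If $h$ has context $\mathsf{toll}$ at step $i$, then
$$\delta(h)\ge(1-\gamma)\,c_i\,(A-1)\,\pi(k(h)\mid h).$$

(b) For each start $h$ of index $j$, there are numbers $U_0(h),U_1(h)$, not depending on $b$, such that
$$U_0(h)+U_1(h)\ge\tfrac12q_D(h),\qquad\delta(h)\ge(1-\gamma)\gamma^L\big(U_{b_j}(h)-\tfrac1{16}\big).$$

### 4.2 Exact Optimality

A lock of depth one already prevents exact optimality.

**Theorem 4.2 (The tolerance cannot be removed).** For every policy $\pi$, there is an environment $\nu$ such that the two-element class $\mathcal P_1$ has a grain of truth for $(\pi,\nu)$ and

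$$
\limsup_{t\to\infty}\mathbb E^\pi_\nu\,\delta(h_{<t})>0.
$$

Thus $\pi$ is asymptotically optimal in $\nu$ neither in mean nor almost surely. If $\pi$ is asymptotically optimal in mean in the depth-one lock with $D=\emptyset$, then $\nu$ can be chosen so that this limit superior exceeds $\rho_1=\gamma(1-\gamma)/16$.

*Proof.* Take $d=L=1$ and let $\mu=\nu_{0,\emptyset}$. Every environment below has a grain of truth by Lemma 3.3. Let the $m$-th depth-one episode begin at time $t_m$, and let $x_m$ be the $\mu^\pi$-probability that a path is completed in it. Lemma 4.1(a) gives $\mathbb E_\mu^\pi\,\delta(h_{<t_m})\ge\rho_1x_m$.

If $\pi$ is not asymptotically optimal in mean in $\mu$, take $\nu=\mu$. Otherwise $x_m\to0$. Choose an infinite set $S$ with $\sum_{m\in S}x_m\le1/4$, and let $D$ contain all paths in the episodes of $S$.

The laws $\mu^\pi$, $\nu_{0,D}^\pi$ and $\nu_{1,D}^\pi$ agree until a path in $D$ is first completed. For $m\in S$, consider the starts of episode $m$ before which no such completion has occurred. Each has the same probability under all three laws, and their total probability is at least $7/8-1/4=5/8$.

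At each of these starts $q_D(h)=1$. By Lemma 4.1(b), the gaps in $\nu_{0,D}$ and $\nu_{1,D}$ add up to at least $(1-\gamma)\gamma(\frac12-\frac18)=6\rho_1$. The two expected gaps at time $t_m$ therefore add up to at least $15\rho_1/4$. For one value of $b$, the expected gap is at least $15\rho_1/8$ for infinitely many $m$. ∎

By the reverse Fatou lemma, a policy that is exactly optimal in $\mu$ is not even strong asymptotically $\rho_1$-optimal in $\nu$.

### 4.3 Lower Bound

In a deeper lock, a policy must either keep trying the keys with substantial probability, or wait a long time to learn each bit of the secret.

**Lemma 4.3 (Explore forever or wait).** Fix $\pi$, $d$, $L$ and $p\in(0,1]$. There are $b$ and $D$ such that at least one of the following holds under $\nu_{b,D}^\pi$.

(i) With probability at least $1/8$, infinitely many paths with $W(y)>p$ are completed.

(ii) With probability at least $1/8$, $\mathrm{Mis}_{\rho_L}\ge d/(40p)$.

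We choose $p$ so that every path in (i) contains an $\varepsilon$-mistake.

**Theorem 4.4 (Lower bound for every policy).** Let $d,L\ge1$ and $\varepsilon>0$. For every policy $\pi$, there is an environment $\nu$ such that $\mathcal P_d$ has a grain of truth for $(\pi,\nu)$ and the following holds with probability at least $1/8$. Either $\mathrm{Mis}_\varepsilon=\infty$, or

$$
\mathrm{Mis}_{\rho_L}\ \ge\ \frac d{40}\prod_{i=1}^L\max\left\{A,\ \frac{(A-1)(1-\gamma)\gamma^i}{16L\varepsilon}\right\}.\tag{5}
$$

In particular, if $\varepsilon\le\rho_L$, then with probability at least $1/8$, $\mathrm{Mis}_\varepsilon$ is at least the right side of (5).

*Proof.* Apply Lemma 4.3 with $p=\prod_{i=1}^Lp_i$, where

$$
p_i=\min\left\{\frac1A,\ \frac{\varepsilon}{(A-1)(1-\gamma)c_i}\right\}.
$$

Lemma 3.3 supplies the grain of truth, and alternative (ii) is (5).

Suppose (i) holds. A path with $W(y)>p$ has some $i$ with $\pi(k(h_i)\mid h_i)>p_i$. A least likely action has probability at most $1/A$, so this probability exceeds the second term in the minimum. Lemma 4.1(a) then gives $\delta(h_i)>\varepsilon$. Different completed paths lie in different episodes, so $\mathrm{Mis}_\varepsilon=\infty$ on the event in (i). ∎

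The bound is also exponential in the horizon. For $\gamma\ge1/e$, taking $\varepsilon=(1-\gamma)/50$ and $L=\lfloor1/\lambda\rfloor$ gives at least $A^{\lfloor1/\lambda\rfloor}/40$ mistakes with two hypotheses.

The theorem also shows that asymptotic precision costs large mistakes. Fix $L$, and suppose a policy almost surely makes finitely many $\varepsilon$-mistakes whenever $\mathcal P_1$ has a grain of truth. In one such environment, with probability at least $1/8$, it makes $\Omega_L(\varepsilon^{-L})$ mistakes of the fixed size $\rho_L$.

### 4.4 Upper Bound

The factors in (5) suggest that an action should be tried with probability inversely proportional to its cost. This is inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), which we use in its log-barrier form (Foster et al., 2020). Write

$$
\Delta(h,a):=\max_{a'}\hat Q(h,a')-\hat Q(h,a)\in[0,1].
$$

**Definition 4.5 (AIQI-IGW).** For $\kappa>0$, AIQI-IGW computes $\hat Q$ as AIQI does and plays

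$$
\pi(a\mid h)=\frac1{\chi(h)+\Delta(h,a)/\kappa},
$$

where $\chi(h)\in[1,A]$ is the unique number for which these probabilities sum to one.

The number $\chi(h)$ exists because the sum is continuous and strictly decreasing in $\chi$, is at least one at $\chi=1$, and is at most one at $\chi=A$.

We begin with the usual Bayesian prediction bound (see Hutter, 2005), applied to each phase.

**Lemma 4.6 (Total prediction error).** For any policy $\pi$ with a grain of truth of weight $w$,

$$
\mathbb E\sum_t\sum_a\pi(a\mid h_{<t})\big(\hat Q(h_{<t},a)-\bar Q(h_{<t},a)\big)^2\le\frac N2\ln\frac1w .
$$

The next lemma refines the one-step inequality of Kim and Lee by retaining the estimated cost of the optimal action.

**Lemma 4.7 (Growth of the gap).** Let $a^\circ$ maximize $Q^*(h,\cdot)$. For any policy $\pi$,

$$
\gamma\sum_e\nu(e\mid ha^\circ)\,\delta(ha^\circ e)\ \ge\ \delta(h)+\Delta(h,a^\circ)-\sum_a\pi(a\mid h)\Delta(h,a)-2\max_a|\hat Q-Q^\pi|(h,a).
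$$

Thus, if predictions are accurate and the optimal action looks costly, then the expected gap after that action is correspondingly larger. A convex potential can set this gain against the low probability of taking the action.

Fix $\varepsilon\in(0,1)$, and choose parameters with

$$
\beta:=\varepsilon(1-\gamma),\qquad M\ge10/\beta,\qquad\gamma^H\le\beta/10,\qquad N\ge H.\tag{6}
$$

**Lemma 4.8 (Counting mistakes).** Assume (6) and a grain of truth of weight $w$. Suppose that $\pi(a\mid h)\ge\pi_{\min}>0$ and $\sum_a\pi(a\mid h)\Delta(h,a)\le\beta/10$ everywhere. Let $F:\mathbb R\to[0,\infty)$ be convex, nondecreasing and zero on $(-\infty,0]$. Suppose that for all $x>0$, $h$ and $a$,

$$
F(x)\le\gamma\,\pi(a\mid h)\,F\!\left(\frac{x+\Delta(h,a)+\beta/10}{\gamma}\right).\tag{7}
$$

Then

$$
F(\varepsilon/5)\;\mathbb E\,\mathrm{Mis}_\varepsilon\le\frac{50\,F(1)\,N\ln(1/w)}{(1-\gamma)\,\beta^2\,\pi_{\min}}.
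$$

For inverse gap weighting, we build the potential from the deformed exponential function

$$
G(x):=\sum_{k\ge0}\gamma^{k(k-1)/2}\,\frac{x^k}{k!},\qquad\text{which satisfies}\quad G'(x)=G(\gamma x).
$$

**Theorem 4.9 (Sample complexity of AIQI-IGW).** Assume (6) and let $\kappa=\beta/(10A)$. In every environment for which AIQI-IGW has a grain of truth of weight $w$,

$$
\mathbb E\,\mathrm{Mis}_\varepsilon\le\frac{275\,N\ln(1/w)}{\beta^3}\;G\!\left(\frac{10A}{\beta}\right).
$$

*Proof.* Each product $\pi(a\mid h)\Delta(h,a)$ is at most $\kappa$, so their sum is at most $\beta/10$. Also $\pi(a\mid h)\ge1/(A+1/\kappa)\ge\beta/(11A)$.

Let $F(x)=G(x/\kappa)-1$ for $x\ge0$, and $F(x)=0$ otherwise. This function is convex and nondecreasing. To check (7), put

$$
v:=\frac{\Delta(h,a)+\beta/10}{\kappa}=A+\frac{\Delta(h,a)}\kappa\ \ge\ \frac1{\pi(a\mid h)}.
$$

For $x>0$, the tangent line to $G$ at $x/(\gamma\kappa)$ gives

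$$
F\!\left(\frac{x+\kappa v}\gamma\right)\ge G\!\left(\frac x{\gamma\kappa}\right)-1+\frac v\gamma\,G'\!\left(\frac x{\gamma\kappa}\right)\ge\frac v\gamma\,G\!\left(\frac x\kappa\right)\ge\frac{F(x)}{\gamma\,\pi(a\mid h)}.
$$

Finally, $F(1)\le G(10A/\beta)$ and $F(\varepsilon/5)\ge\varepsilon/(5\kappa)=2A/(1-\gamma)$. Substituting these bounds into Lemma 4.8 proves the theorem. ∎

### 4.5 The Minimax Rate

We can now prove our main result.

**Theorem 4.10 (Minimax sample complexity of Q-induction).** Fix $\gamma\in(0,1)$ and $A\ge2$. As $\varepsilon\to0$, uniformly in $K\ge2$,

$$
\mathcal S(\varepsilon,K)=\ln K\cdot\exp\left(\frac{(\ell-\ln\ell)^2}{2\lambda}+O(\ell)\right),\qquad\ell=\ln\frac1\varepsilon,\quad\lambda=\ln\frac1\gamma .
$$

*Proof.* For the lower bound, take $d=\lfloor\log_2K\rfloor\ge\frac12\ln K$ and $L=\lfloor(\ell-\ln\ell)/\lambda\rfloor$. For small $\varepsilon$ we have $L\ge1$ and $\rho_L\ge(1-\gamma)\varepsilon\ell/16\ge\varepsilon$. By Theorem 4.4, $\mathcal S(\varepsilon,K)$ is at least $d/320$ times the product in (5). Since $\ln L\le\ln\ell+O(1)$, the logarithm of that product is at least

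$$
\sum_{i=1}^L\big(\ell-\ln L-\lambda i-O(1)\big)\ \ge\ L(\ell-\ln\ell)-\frac{\lambda L^2}2-O(\ell)\ =\ \frac{(\ell-\ln\ell)^2}{2\lambda}-O(\ell).
$$

For the upper bound, run AIQI-IGW with the uniform prior on the induced return-predictors. Then $w\ge1/K$, and (6) can be met with $N=H=O(\ell)$. For any $x,s>0$,

$$
G(x)=\sum_{k\ge0}\frac{s^k}{k!}\exp\left(k\Big(\ln\frac xs+\frac\lambda2\Big)-\frac{\lambda k^2}2\right)\le\exp\left(s+\frac{(\ln(x/s)+\lambda/2)^2}{2\lambda}\right),
$$

where we maximized the quadratic in $k$. Take $x=10A/\beta$ and $s=\ell$, so that $\ln(x/s)=\ell-\ln\ell+O(1)$. The remaining factor $275N/\beta^3$ in Theorem 4.9 is $\exp(O(\ell))$. ∎

Appendix C treats general discount sequences.

## 5 Application to AIQI

AIQI gives a nearly free action the same exploration probability as a very costly one. The same tools show that this doubles the leading exponent.

**Theorem 5.1 (Sample complexity of AIQI).**

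(a) Assume (6) and $0<\tau\le\beta/10$. In every environment for which AIQI has a grain of truth of weight $w$,

$$
\mathbb E\,\mathrm{Mis}_\varepsilon\le\frac{250\,N\ln(1/w)}{\beta^3}\left(\frac A\tau\right)^{1+\ln(5/\varepsilon)/\lambda}.
$$

(b) Let $0<\varepsilon\le\rho_1$, and let $L$ be the largest integer with $\rho_L\ge\varepsilon$. Consider AIQI with $M\ge1/(1-\gamma)$ and with any $H$, $N\ge H$, $\tau\in(0,1]$ and tie-breaking rule. Suppose its prior gives positive weight to each return-predictor induced by $\mathcal P_d$. Then there is an environment with a grain of truth in which, with probability at least $1/8$,

$$
\mathrm{Mis}_\varepsilon\ge\frac d{40}\left(\frac{\rho_1}\varepsilon\right)^L.
$$

*Proof.* (a) AIQI satisfies $\pi(a\mid h)\ge\tau/A$ and $\sum_a\pi(a\mid h)\Delta(h,a)\le\tau$. Let $F(x)=\max\{x,0\}^s$ with $s=1+\ln(A/\tau)/\lambda$. Then $\gamma(\tau/A)F(x/\gamma)=F(x)$, which implies (7). Apply Lemma 4.8 and use $(5/\varepsilon)^{s-1}=(A/\tau)^{\ln(5/\varepsilon)/\lambda}$.

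(b) Suppose first that $\tau/A>\varepsilon/\rho_1$. In a depth-one lock, Lemma 4.1(a) shows that every start is an $\varepsilon$-mistake. Almost surely there are infinitely many starts.

Now suppose $\tau/A\le\varepsilon/\rho_1$, and apply Lemma 4.3 with $p=(\tau/A)^L$. Alternative (ii) gives the claim, so it suffices to exclude (i).

A path with $W(y)>p$ contains a toll $h_i$ at which every action has probability greater than $\tau/A$. Hence $\hat Q(h_i,a)\ge\hat Q(h_i,0)$ for some $a\ne0$.

Under $\Phi_b$, the later rewards are independent of the current reward, and their law does not depend on the action. Changing the current reward from 0 to 1 raises $MR_{t,H}$ by $M(1-\gamma)\ge1$, so it raises $z_t$ by at least $1/M$. Therefore

$$
\bar Q(h_i,0)-\bar Q(h_i,a)\ge c_i/M\ge c_L/M .
$$

It follows that $\max_a|\hat Q-\bar Q|(h_i,a)\ge c_L/(2M)$. By Lemma 4.6, errors of this size almost surely occur only finitely often. This excludes (i). ∎

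With a uniform prior on $K$ predictors, $\tau=\beta/10$ and $N=H=O(\ell)$, part (a) gives $\ln K\cdot\exp(\ell^2/\lambda+O(\ell))$. Part (b) matches it. The condition on $M$ in (b) is weaker than the one Kim and Lee impose. Part (a) also shows that their buffer $N-H\ge\log_\gamma(\varepsilon/5)$ is unnecessary.

## 6 Related Work

The closest work is that of Kim and Lee (2026). We take from them the grain of truth condition for returns, the periodic mixture and the idea of iterating a one-step inequality for the gap. Their results are asymptotic, and their negative result concerns off-policy data.

With environment classes, Lattimore et al. (2013) obtain polynomial sample complexity, Leike et al. (2016) obtain asymptotic optimality in mean, and Cohen et al. (2019) obtain it almost surely. Lattimore and Hutter (2011) show that deterministic policies cannot be strongly asymptotically optimal, using environments built against the policy. We also build the environment against the policy. Our construction handles stochastic policies and leaves the true predictor unchanged.

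Sun et al. (2019) give an exponential separation between model-based and model-free learning. They use an exponentially large class of optimal action-value functions and restrict how the learner sees observations. Cheikhi and Russo (2024) study, in policy evaluation, the information lost when a model class is replaced by its value functions. Definition 2.3 follows the latter viewpoint: it restricts prior knowledge and leaves the data intact.

Combination locks are a classical obstacle to undirected exploration (Whitehead, 1991). Dann et al. (2022) prove upper and lower bounds for $\varepsilon$-greedy learning in episodic MDPs, with the worst-case factor $(A/\tau)^L$ that also appears in Theorem 5.1. Suwandi (2026) studies how rare action branches amplify the error of approximate universal predictors. Theorem 4.4 differs from these results in making no assumption on how the agent explores.

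Inverse gap weighting comes from the contextual bandit literature cited in Section 4.4. The function $G$ and its log-squared growth are classical (Mahler, 1940).

## 7 Discussion

### 7.1 Proof Technique

Self-reference is the main obstacle to a lower bound. The agent chooses its policy after seeing the class, and the class must describe that same policy. Balancing removes this circularity, because the environment compensates for whatever the policy does.

The exponent has a simple source. A door $L$ steps away is worth about $\gamma^L$, so it matters until $L\approx\ell/\lambda$. A toll $i$ steps before the door can cost about $\gamma^i/L$ without making the door unprofitable. A near-optimal agent pays that toll with probability at most about $L\varepsilon/\gamma^i$. Multiplying these probabilities gives (5). The reciprocal of the product is essentially the largest term of the series $G(1/\varepsilon)$, which explains why the two bounds meet.

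### 7.2 Scope

Our lower bounds describe what follows from a grain of truth for the agent's own rewards. They do not exclude better guarantees under additional assumptions, such as a countable environment class or hypotheses about other policies. The hard environments depend on the policy and need not be finite-state.

The rates are tight up to factors polynomial in $1/\varepsilon$, for fixed $\gamma$ and $A$. We have not determined the joint dependence on $\varepsilon$ and $\gamma$ as $\gamma\to1$.

## 8 Conclusion

When the only assumption is a grain of truth for its own returns, AIQI's exploration can be improved enough to halve the leading exponent of its sample complexity, and no further. Exact optimality is impossible under this assumption, and so are arbitrarily small tolerances with an unbounded horizon. Two hypotheses suffice for each obstruction.

The corresponding minimax rate for cumulative regret remains open. That criterion permits rare but costly bursts of exploration to continue forever, which a finite mistake bound forbids.

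## A Notation

| Symbol | Description |
|---|---|
| $\ell,\ \lambda,\ \beta$ | $\ln(1/\varepsilon),\ \ln(1/\gamma),\ \varepsilon(1-\gamma)$ |
| $\delta(h),\ \mathrm{Mis}_\varepsilon$ | Optimality gap, and the number of times it exceeds $\varepsilon$ |
| $\hat Q,\ \bar Q$ | Predicted and true means of the discretized return |
| $\Delta(h,a)$ | Predicted cost of action $a$ |
| $b,\ \Phi_b,\ \mathcal P_d$ | Secret, its full predictor, and the hard class |
| $L,\ j,\ c_i$ | Episode depth, episode index, and toll cost $\gamma^i/(16L)$ |
| $k(h)$ | Least likely action under $\pi$ |
| $q(y),\ W(y)$ | Environment and policy factors in the probability of completing path $y$ |
| $D,\ \nu_{b,D}$ | Paths followed by a door offer, and the resulting environment |
| $\rho_L$ | $(1-\gamma)\gamma^L/16$ |

## B Proofs

**Proof of Lemma 3.3.** Condition on $h_{<s}a_sr_s$, and let the environment draw $o_s$ and $\pi$ draw $a_{s+1}$. Under the three moves, the probability that $r_{s+1}=1$ is, respectively,

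$$
\frac12,\qquad\frac u{2-2u}+1-\frac1{2-2u}=\frac12,\qquad\frac u2+\frac{1-u}2=\frac12 .
$$

Now start from any $h_{<t}a$. The reward $r_t$ has mean $f_b(h_{<t},a)$. By the calculation above, each later reward is fair conditionally on all preceding rewards. This is the law $\Phi_b(\cdot\mid h_{<t}a)$. Hence $Q^\pi(h,a)=(1-\gamma)f_b(h,a)+\gamma/2$, and subtracting its $\pi$-average gives (3). ∎

**Proof of Lemma 4.1.** (a) Since $V^*(h)\ge Q^\pi(h,0)$, equation (3) gives

$$
\delta(h)\ge(1-\gamma)\,c_i\sum_{a\ne0}\pi(a\mid h).
$$

Each of the $A-1$ terms is at least $\pi(k(h)\mid h)$.

(b) For $v\in\{0,1\}$, let $\sigma_v$ play the key at the tolls of the current episode, play $v$ at its door, and follow $\pi$ everywhere else. Let $h_0$ be the history reached at step 0 of the episode, and define

$$
U_v(h):=\mathbb E^{\sigma_v}\big[\mathbf 1[h_0\text{ has context }\mathsf{door}]\,(1-\pi(v\mid h_0))\,\big|\,h\big].
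$$

The probability of reaching a given $h_0$ with context $\mathsf{door}$ depends on neither $v$ nor $b$. These probabilities sum to $q_D(h)/2$. Since $\pi(0\mid h_0)+\pi(1\mid h_0)\le1$, we obtain $U_0(h)+U_1(h)\ge q_D(h)/2$.

Apply (1) and (3) to $\sigma_{b_j}$. Steps that follow $\pi$ contribute zero. The toll at step $i$ contributes at least

$$
-(1-\gamma)\gamma^{L-i}c_i=-\frac{(1-\gamma)\gamma^L}{16L},
$$

and there are at most $L$ tolls. The door contributes $(1-\gamma)\gamma^LU_{b_j}(h)$. The claim follows from $V^*\ge V^{\sigma_{b_j}}$. ∎

**Proof of Lemma 4.3.** Call a path *heavy* if $W(y)>p$. Call a start *quiet* if its heavy paths have total $q$-mass at most $1/4$. Let $D$ consist of the non-heavy paths from quiet starts. None of these definitions depends on $b$. Assume that (i) fails for every $b$. We prove (ii) for some $b$.

*Quiet starts recur.* At a start that is not quiet, $\pi$ completes a heavy path with conditional probability at least $p/4$. By Lévy's lemma, infinitely many such starts almost surely produce infinitely many heavy completions. Hence, for every $b$, with probability at least $7/8$ only finitely many starts fail to be quiet.

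Each depth-$L$ episode begins with a toll with conditional probability at least $7/8$. So almost surely there are infinitely many starts of every index. With probability at least $7/8$, there are therefore infinitely many quiet starts of every index.

*Quiet starts are valuable but rarely reach a door.* At a quiet start $h$, (4) gives $q_D(h)\ge5/8$. By Lemma 4.1(b), some $v\in\{0,1\}$ has $U_v(h)\ge5/32$. We say that $h$ *favors* such a $v$. If $h$ has index $j$ and favors $b_j$, then

$$
\delta(h)\ge\tfrac3{32}(1-\gamma)\gamma^L>\rho_L.\tag{8}
$$

Under $\pi$, the conditional probability of a door offer in that episode is $\sum_yq(y)W(y)\le p$, where the sum is over the paths in $D$ from $h$. Episodes without a quiet start contain no door offer.

*One bit of the secret.* Let $n=\lceil1/(4p)\rceil$. Let $T_j$ be the set of histories that are the $n$-th quiet start of index $j$, and in which no door has been offered or shown in an episode of index $j$. No member of $T_j$ extends another. A union bound over the first $n-1$ quiet starts of index $j$ shows that, for every $b$, the run reaches $T_j$ with probability at least

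$$
\tfrac78-(n-1)p\ge\tfrac58 .
$$

For each $h\in T_j$, fix a value $v(h)$ favored by at least $n/2$ of its $n$ quiet starts of index $j$. This choice does not depend on $b$.

The environment uses $b_j$ only when a door of index $j$ is offered or is the current context. So the probability of each $h\in T_j$ is unchanged when $b_j$ is flipped.

Now draw $b$ uniformly. Let $X_j$ indicate that the run reaches some $h\in T_j$ with $v(h)=b_j$. Pairing secrets that differ only in bit $j$ gives $\mathbb EX_j\ge5/16$. By (8), $X_j=1$ implies at least $n/2$ $\rho_L$-mistakes at starts of index $j$.

*All bits.* Let $X=\frac1d\sum_jX_j\in[0,1]$. Then

$$
\tfrac5{16}\le\mathbb EX\le\tfrac15+\tfrac45\,\mathbb P(X>\tfrac15),
$$

so $\mathbb P(X>1/5)\ge9/64>1/8$. Some fixed $b$ attains at least this probability. On the event $X>1/5$, we have $\mathrm{Mis}_{\rho_L}\ge(d/5)(n/2)\ge d/(40p)$. ∎

**Proof of Lemma 4.6.** Fix $T$ and a residue modulo $N$, and let $I$ be the set of times $t\le T$ with that residue. Almost surely, the posterior normalizers telescope to give

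$$
\prod_{t\in I}\psi(z_t\mid h_{<t}a_t)=\sum_\phi\omega(\phi)\prod_{t\in I}\phi(z_t\mid h_{<t}a_t)\ \ge\ w\prod_{t\in I}\phi^*(z_t\mid h_{<t}a_t)>0 .
$$

Given $h_{<t}a_t$, the distribution $\psi(\cdot\mid h_{<t}a_t)$ is fixed and $z_t$ has law $\phi^*(\cdot\mid h_{<t}a_t)$. Taking logarithms and expectations therefore yields

$$
\sum_{t\in I}\mathbb E\,\mathrm{KL}\big(\phi^*(\cdot\mid h_{<t}a_t)\,\big\|\,\psi(\cdot\mid h_{<t}a_t)\big)\le\ln(1/w).
$$

Returns lie in $[0,1]$, so a difference of means is at most the total variation distance. By Pinsker's inequality, each divergence is at least $2(\hat Q-\bar Q)^2(h_{<t},a_t)$. Average over $a_t$, sum over the $N$ residues, and let $T\to\infty$. ∎

**Proof of Lemma 4.7.** We have $V^*(h)=Q^*(h,a^\circ)$. Subtracting the Bellman equations for $Q^*$ and $Q^\pi$ gives

$$
\delta(h)=\gamma\sum_e\nu(e\mid ha^\circ)\,\delta(ha^\circ e)+Q^\pi(h,a^\circ)-\sum_a\pi(a\mid h)Q^\pi(h,a).
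$$

Replacing $Q^\pi$ by $\hat Q$ in the last two terms changes their total by at most $2\max_a|\hat Q-Q^\pi|(h,a)$. After the replacement, they equal $-\Delta(h,a^\circ)+\sum_a\pi(a\mid h)\Delta(h,a)$. Rearranging proves the claim. ∎

**Proof of Lemma 4.8.** Call $h$ *accurate* if $\max_a|\hat Q-\bar Q|(h,a)\le\beta/10$. By Lemma 4.6, the expected number $B$ of inaccurate histories visited satisfies

$$
B\le\frac{50N\ln(1/w)}{\beta^2\,\pi_{\min}}.
$$

Put $g(h)=\delta(h)-4\varepsilon/5$ and $\bar g(h)=\sum_e\nu(e\mid ha^\circ)\,g(ha^\circ e)$. At an accurate history, (2) and (6) give $\max_a|\hat Q-Q^\pi|(h,a)\le3\beta/10$. Lemma 4.7 then gives

$$
\gamma\,\bar g(h)\ \ge\ g(h)+\Delta(h,a^\circ)+\tfrac45\beta-\tfrac7{10}\beta\ =\ g(h)+\Delta(h,a^\circ)+\tfrac1{10}\beta .
$$

If also $g(h)>0$, then (7), monotonicity and Jensen's inequality yield

$$
F(g(h))\le\gamma\,\pi(a^\circ\mid h)\,F(\bar g(h))\le\gamma\sum_{a,e}\pi(a\mid h)\,\nu(e\mid ha)\,F(g(hae)).
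$$

If $g(h)\le0$, then $F(g(h))=0$. At every history, $F(g(h))\le F(1)$. Thus, in all cases,

$$
\mathbb EF(g(h_{<t}))\le\gamma\,\mathbb EF(g(h_{<t+1}))+F(1)\,\mathbb P(h_{<t}\text{ is inaccurate}).
$$

Iterate this inequality, noting that the remainder vanishes because $F\circ g$ is bounded. Summing over $t$ gives

$$
\sum_t\mathbb EF(g(h_{<t}))\le\frac{F(1)\,B}{1-\gamma}.
$$

Every $\varepsilon$-mistake contributes at least $F(\varepsilon/5)$ to the sum on the left. ∎

## C General Discount Sequences

Let $\gamma_t\ge0$, and suppose $\Gamma_t=\sum_{k\ge t}\gamma_k\in(0,\infty)$ for all $t$. Returns are now $R_t=\Gamma_t^{-1}\sum_{k\ge t}\gamma_kr_k$. The effective horizon is *bounded* if, for each $\eta>0$, there is an $H$ with $\Gamma_{t+H}\le\eta\Gamma_t$ for all $t$.

Kim and Lee treat discounts that decay at least geometrically. Part (a) below is a small extension of their argument. Part (b) shows that no agent can extend it further.

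**Theorem C.1 (A bounded horizon is necessary and sufficient).**

(a) Suppose the effective horizon is bounded. For every $\varepsilon>0$, there are parameters with which AIQI is strong asymptotically $\varepsilon$-optimal whenever it has a grain of truth.

(b) Suppose the effective horizon is unbounded. There is a class of two full predictors such that, for every policy $\pi$, some environment $\nu$ with a grain of truth satisfies $\limsup_t\mathbb E^\pi_\nu\,\delta(h_{<t})>1/5$. In particular, $\pi$ is not strong asymptotically $\frac15$-optimal in $\nu$.

*Proof.* (a) We may assume $\varepsilon<1$. Choose $L$ with $\Gamma_{t+L}\le(\varepsilon/2)\Gamma_t$ for all $t$. Choose $\tau$, $1/M$ and $\eta$ positive and at most $\varepsilon/(10L)$. Take $N=H$ with $\Gamma_{t+H}\le\eta\Gamma_t$ for all $t$. Then $|\bar Q-Q^\pi|\le1/M+\eta$.

Let $\xi_t=\max_a|\hat Q-\bar Q|(h_{<t},a)$. The proof of Lemma 4.6 does not use the form of the discount, so $\sum_t\mathbb E\xi_t^2<\infty$. For each fixed $l$, Jensen's inequality gives $\sum_t\mathbb E\big[\mathbb E[\xi_{t+l}\mid h_{<t}]^2\big]<\infty$. Hence $\mathbb E[\xi_{t+l}\mid h_{<t}]\to0$ almost surely.

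Lemma 4.7 holds with $\Gamma_{t+1}/\Gamma_t$ in place of $\gamma$, by the same proof. Drop its term $\Delta(h,a^\circ)$ and iterate it $L$ times. AIQI gives each optimal action probability at least $\tau/A$, so

$$
\delta(h_{<t})\le\frac\varepsilon2+L\Big(\tau+\frac2M+2\eta\Big)+2\sum_{l=0}^{L-1}\Big(\frac A\tau\Big)^l\,\mathbb E[\xi_{t+l}\mid h_{<t}].
$$

The first two terms total at most $\varepsilon$, and the last tends to zero almost surely.

(b) For every $L$ and $T$, there is a $t\ge T$ with $\Gamma_{t+L}\ge0.99\,\Gamma_t$. Otherwise $\Gamma_{t+T+kL}\le0.99^k\,\Gamma_t$ for all $t$ and $k$, and the horizon would be bounded. We can therefore choose times $t_m<s_m<u_m\le t_{m+1}$, for $m\ge1$, with

$$
s_m=t_m+m+3,\qquad\Gamma_{s_m}\ge0.99\,\Gamma_{t_m},\qquad\Gamma_{u_m}\le0.01\,\Gamma_{t_m}.
$$

*The predictors.* Let $\mathcal O=\{+,-,\mathsf{door}\}$ and $b\in\{0,1\}$. Rewards are zero outside the blocks $[s_m,u_m)$. The reward at time $s_m$ is $1$, $0$ or $\mathbf 1[a_{s_m}=b]$, according as the context is $+$, $-$ or $\mathsf{door}$. The rest of the block repeats that reward.

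The predictor $\Phi_b(\cdot\mid h_{<t}a)$ follows these rules for the block containing $t$, if there is one. It gives every later block an independent fair value, and predicts zero elsewhere.

*The environments.* Given $\pi$, the environment $\nu_b$ offers a door for time $s_m$ if the key was played at all times $t_m,\dots,s_m-1$. Otherwise it idles for time $s_m$. These moves are as in Definition 3.2, with $u$ the probability that $\pi$ plays $b$ at the door. All other contexts are $+$. The calculation in the proof of Lemma 3.3 shows that $\Phi_b$ is the true full predictor of $(\pi,\nu_b)$.

*The gap.* Each key has probability at most $1/2$, so the probability that a door is ever offered is at most $\sum_{m\ge1}2^{-m-3}=1/8$. Until the first offer, $\nu_0^\pi$ and $\nu_1^\pi$ agree.

Fix a history $h$ at time $t_m$. Playing the keys from $h$ leads, with probability $1/2$, to a unique door history $h'$, which does not depend on $b$. Consider the policy that plays these keys, plays $b$ at $h'$, and otherwise follows $\pi$. It raises the mean reward of block $m$ from $1/2$ to $1/2+(1-\pi(b\mid h'))/2$. All later blocks remain fair.

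Block $m$ carries at least $0.98$ of the discount mass at time $t_m$. The gaps at $h$ in $\nu_0$ and $\nu_1$ therefore add up to at least

$$
0.98\cdot\frac{2-\pi(0\mid h')-\pi(1\mid h')}2\ge0.49 .
$$

Averaging over histories with no earlier offer, the two expected gaps at time $t_m$ add up to at least $0.49\cdot\frac78>0.42$. For one value of $b$, the expected gap exceeds $0.21$ for infinitely many $m$. The final claim follows from the reverse Fatou lemma. ∎
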